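# The Exact Price of Tolerance in Testing One or Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tolerant tester decides whether a distribution on $k$ symbols is within $\varepsilon_1$ of a reference or at least $\varepsilon_2$ away from it. For i.i.d. data, the sample complexity is known only up to a factor $\log k$, and removing this factor was left open by Canonne, Jain, Kamath and Li. We study the more general problem of testing the average of many different sources, each of which supplies $c$ samples. For a single source, we determine the sample complexity of tolerant identity and closeness testing up to universal constants. For many sources, we do the same throughout the sublinear regime when $c\ge3$, and for identity testing when $c=2$. The number of samples per source matters: the same test can require $k/\log k$ samples from one source, $k$ samples collected in triples, and $k\log k$ samples collected in pairs.

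## 1 Introduction

Distribution testing checks a model against data using fewer samples than learning would require. Since models are rarely exact, a useful test should be *tolerant*: it should accept every distribution within distance $\varepsilon_1$ of the model and reject those beyond $\varepsilon_2$ (Parnas et al., 2006). Data are also often pooled from many users or environments, each contributing a few observations. The object of interest is then the average of their distributions (Garg et al., 2023).

The cost of tolerance is not fully understood in either setting. For i.i.d. samples, Canonne et al. (2022) give upper and lower bounds that differ by a factor $\log k$, and ask whether this factor can be removed. For pooled samples, the testers of Garg et al. (2023) address only $\varepsilon_1=0$.

We close the i.i.d. gap for both identity and closeness testing. Neither of the earlier bounds is tight in general. We then determine how the answer changes when each source supplies only $c$ samples.

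The main obstacle is that a tolerant statistic must do two things at once. It must resolve deviations smaller than the sampling noise of a single symbol, which requires high moments. It must also have almost no bias on symbols that agree with the reference, which is difficult when a source reveals only $c$ moments.

We separate these requirements. Two groups of samples estimate each squared deviation without bias. A third group estimates a weight, which only has to be correct up to a constant factor in expectation. Our lower bounds use priors that match low moments and place very little mass on outliers.

## 2 Related Work

**Tolerant testing.** Without tolerance, the optimal i.i.d. rates are known (Paninski, 2008; Chan et al., 2014). When $\varepsilon_1\asymp\varepsilon_2$, the problem is essentially distance estimation, with rate $k/(\varepsilon_2^2\log k)$ (Valiant & Valiant, 2011; Jiao et al., 2018). The closest work is Canonne et al. (2022), which covers the range between these cases up to a logarithm. We take from it the idea of dividing a squared deviation by an independent estimate of its size. Our weights have finer resolution than their plug-in weights. Kania et al. (2025) study related questions in Gaussian and smooth models.

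**Polynomial methods.** Unbiased estimation of approximating polynomials and the dual method of moment matching were developed by Lepski et al. (1999), Cai & Low (2011), Valiant & Valiant (2011) and Wu & Yang (2016); see Wu & Yang (2020). Canonne et al. (2022) adapt moment matching to unequal thresholds. Hiding differences among heavy symbols common to both distributions goes back to Batu et al. (2013). We use all of these techniques.

**Many sources.** Garg et al. (2023) introduce our sampling model. They give sublinear non-tolerant testers for identity with $c=2$ and closeness with $c=3$, rule out sublinear testing for $c=1$, and ask for the complexity of further problems. Levi et al. (2013) test relations among the sources. Tian et al. (2017) use the fact that $c$ draws reveal only $c$ moments to prove lower bounds for populations of coins.

## 3 Background

**Notation.** Distances are in $\ell_1$ and logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C$ denotes such a constant. We write $(d)_a$ for the falling factorial.

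**Non-tolerant lower bounds.** Let $\varepsilon$ be below a universal constant. With i.i.d. samples, distinguishing the uniform distribution from those $\varepsilon$-far from it requires $\gtrsim\sqrt k/\varepsilon^2$ samples (Paninski, 2008). Distinguishing $p=q$ from $\|p-q\|_1\ge\varepsilon$ requires $\gtrsim\sqrt k/\varepsilon^2+k^{2/3}/\varepsilon^{4/3}$ samples (Chan et al., 2014).

**Flattening.** Given a known $q$, replace each observed symbol $j$ by one of $\lfloor kq(j)\rfloor+1$ copies, chosen uniformly (Diakonikolas & Kane, 2016). This map preserves averages and distances. The new alphabet has at most $2k$ symbols, each of reference mass at most $1/k$.

**Dependence between symbols.** The following elementary inequality replaces Poissonisation in our upper bounds. It is proved in Appendix A.1.

**Lemma 3.1.** *Let $\xi_1,\xi_2,\dots$ be finitely many independent random symbols, and let $f_j$ be a function of the indicators $(\mathbf 1\{\xi_l=j\})_l$. Then $\operatorname{Var}\sum_jf_j\le2\sum_j\operatorname{Var}f_j$.*

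## 4 Problem Setting

There are $T$ unknown distributions $p_1,\dots,p_T$ on $k\ge2$ symbols, with average $\bar p$. We observe $c$ samples from each, labelled by source. All $n=cT$ samples are independent. The case $T=1$ is the i.i.d. model.

**Definition 4.1 (Tolerant tester).** A tolerant tester accepts with probability at least $2/3$ whenever $\|\bar p-\bar q\|_1\le\varepsilon_1$, and rejects with probability at least $2/3$ whenever $\|\bar p-\bar q\|_1\ge\varepsilon_2$. In *identity testing*, $\bar q$ is known. In *closeness testing*, it is the average of $T$ further unknown sources, observed in the same way.

The sample complexity is *of order $F$* if a tester exists whenever $n\ge CF$ and none exists when $n\le F/C$. For identity testing, our upper bounds hold for every reference and our lower bounds hold for the uniform one.

As in the testers of Canonne et al. (2022), the thresholds are separated by a constant factor. We assume $0<\varepsilon_1\le\gamma\varepsilon_2$ and $\varepsilon_2\le\gamma$ for a small universal $\gamma$. Put
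$$\kappa=\frac{\varepsilon_1}{\varepsilon_2},\qquad \rho=\frac{\varepsilon_1}{\varepsilon_2^2},\qquad r=\rho+\rho^2,\qquad A=\log(e+\kappa^2\sqrt k),\qquad B=\log(e+\kappa^2k).$$
Each problem has a non-tolerant cost $n_0$ and a number $L_*$ of useful moments, with $1\le L_*\lesssim\log k$:

| Problem | $n_0$ | $L_*$ |
|---|---|---|
| Identity | $\sqrt k/\varepsilon_2^2$ | $\min\{B,\ A+A^3/r\}$ |
| Closeness | $\sqrt k/\varepsilon_2^2+k^{2/3}/\varepsilon_2^{4/3}$ | $\log(e+k\kappa^4+k\kappa^3\varepsilon_2)$ |

In this notation, Canonne et al. (2022) place the i.i.d. complexity between $n_0+kr/\log k$ and $n_0+kr$.

### 4.1 Illustrative Example

Consider uniformity testing with $\varepsilon_2=k^{-1/8}$ and $\varepsilon_1=\gamma k^{-1/4}$. The earlier i.i.d. bounds give a complexity between $k/\log k$ and $k$. Our results give the following orders.

| Data | Total samples |
|---|---|
| One source | $k/\log k$ |
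| $c\ge3$ samples per source | $k/\min\{c,\log k\}$ |
| Two samples per source | $k\log k$ |

## 5 Constructing Optimal Tolerant Testers

We first construct a weight for each symbol, and then combine the weights into a test.

### 5.1 Estimating Per-Symbol Weights

Let $c\ge3$. For identity testing, we flatten the reference and simulate $T$ sources equal to it. From each source we take two groups of $g$ samples and one group of $d$ samples, where $d=\lfloor c/2\rfloor$ and $g=\lfloor(c-d)/2\rfloor\ge d/3$. Put $N=dT$ and $\lambda_0=N/k$.

Fix a parameter $L=\omega^2>0$. For a symbol $j$, define
$$\lambda=N\bar p(j),\quad \mu=N\bar q(j),\quad x=\lambda-\mu,\quad u=\sqrt{\lambda+\lambda_0},\quad v=\sqrt{\mu+\lambda_0},$$
$$\delta=\frac{u+v}{\omega}+\frac1L,\qquad h=\frac1{|x|+\delta},\qquad \beta=\frac1{1+\omega|u-v|}.$$
The desired weight is $h$, since $x^2h$ is quadratic below the resolution $\delta$ and never exceeds $|x|$. With $\operatorname{Si}(t)=\int_0^t s^{-1}\sin s\,ds$, we use the surrogate
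$$\chi(\lambda,\mu)=\frac{\operatorname{Si}(\omega(u-v))\,\operatorname{Si}(\omega(u+v))}{\lambda-\mu},$$
which extends to an entire function of $(\lambda,\mu)$.

Write $y_i=d\,p_i(j)$ and $y_i'=d\,q_i(j)$. Expand $\chi(\sum_i y_i,\sum_i y_i')$ at the origin and delete every monomial of degree above $d$ in some variable. Call the resulting polynomial $P$. To obtain the weight $W_j$, replace $y_i^a$ in $P$ by $d^a(N_i)_a/(d)_a$, where $N_i$ counts $j$ in the third group of source $i$, and do the same for $y_i'$. Then $\mathbb EW_j=P$.

**Lemma 5.1 (Weights).** *There is a universal $\alpha_0>0$ such that, if $L\le\alpha_0\max\{d,\lambda_0^{(d-1)/(d+1)}\}$, then for all sources*
$$\mathbb EW_j\asymp h,\qquad \operatorname{Var}W_j\lesssim h^2\beta^2\exp\!\big(C\min\{L,((\lambda+\mu)L^2)^{1/3}\}\big).$$

### 5.2 Determining the Sample Complexity

Let $X_j$ be $d/g$ times the difference between the two collections' counts of $j$ in the first groups. Define $X_j'$ from the second groups in the same way. Our tester thresholds
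$$Z=\sum_jX_jX_j'W_j.$$

**Theorem 5.2 (One source).** *With i.i.d. samples, tolerant identity and closeness testing have sample complexity of order*
$$n_0+\frac{kr}{L_*}.$$

**Theorem 5.3 (Many sources).** *Let $c\ge3$ and $d=\lfloor c/2\rfloor$. For both problems, a tester exists if*
$$n\ge C\Big(n_0+\frac{kr}{\min\{L_*,\ c+\rho^{1-1/d}\}}\Big),$$
*and none exists if*
$$n\le \frac1C\Big(n_0+\frac{kr}{\min\{L_*,\ c+\rho\}}\Big).$$

*Proof sketch.* The mean of $Z$ is comparable to $\sum_jx_j^2h_j$, which separates the hypotheses once $\lambda_0L\gtrsim r$. Three effects limit $L$: noise from symbols that agree with the reference, noise from outliers, and truncation at degree $d$. In identity testing, they produce $A+A^3/r$, $B$ and the term involving $c$, respectively. For each effect we construct moment-matching priors. The full proofs are in Appendices A and B. ∎

The bounds in Theorem 5.3 agree whenever $\rho\le e^c$. This includes every case in which the expression in the lower bound is at most $k$. They also agree when $c\ge4$ and $\rho\ge\log^2k$. Hence they agree for all parameters once $c\ge\max\{4,2\log\log k\}$.

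### 5.3 Two Samples per Source

With two samples per source, no independent group is left for the weights. This has an unavoidable cost.

**Theorem 5.4 (Pairs).** *For $c=2$ and $\rho\le\gamma$, tolerant identity testing has sample complexity of order*
$$\frac{\sqrt k}{\varepsilon_2^2}+k\rho\Big(1+\frac{\log(1/\varepsilon_2)}{\log(1/\rho)}\Big).$$

*Proof sketch.* The tester clips one of two independent counts at a level that typical symbols rarely reach. For the converse, the mean of any per-symbol statistic is quadratic in the mass assigned by each source. If it vanishes to second order where the average equals the reference, it must be a multiple of the squared deviation, and is therefore sensitive to outliers. Appendix B.5 makes this quantitative, and Appendix A.4 analyses the tester. ∎

## 6 Comparison to Earlier Bounds

**The logarithmic gap.** If $\kappa\ge k^{-1/4+\eta}$ for a fixed $\eta>0$, then $L_*$ is of order $\log k$, and our tester attains the lower bound of Canonne et al. (2022). Closer to $\kappa=k^{-1/4}$, both earlier bounds can be loose. For $\kappa^2\sqrt k=\log k$ and $\rho\ge\log k$, identity testing has complexity $k\rho^2/\log\log k$, whereas those bounds are $k\rho^2/\log k$ and $k\rho^2$.

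**Tolerance at no extra cost.** For i.i.d. identity testing, the condition $kr/L_*\lesssim n_0$ is equivalent to $A\lesssim1$ together with $\varepsilon_1\sqrt k\lesssim B$. Tolerance is therefore free, up to constants, exactly when
$$\varepsilon_1\lesssim\min\Big\{\frac{\varepsilon_2}{k^{1/4}},\ \frac{\log(1/\varepsilon_2)}{\sqrt k}\Big\}.$$
The earlier sufficient condition has $1/\sqrt k$ in place of the second term.

## 7 Conclusion

We have determined the i.i.d. price of tolerance up to constants, and shown how it changes when the data come from many sources. Some many-source cases remain open. Theorem 5.3 leaves a factor of at most $O(\log k)$ in part of the superlinear regime for small $c$. For $c=2$, we do not determine the rate for closeness testing or for $\rho>\gamma$.

## References

- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.
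- Boas, R. P. *Entire Functions*. Academic Press, 1954.
- Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- Canonne, C. L., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- Garg, S., Pabbaraju, C., Shiragur, K., and Valiant, G. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.
- Jiao, J., Han, Y., and Weissman, T. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. Testing imprecise hypotheses. Preprint, 2025.
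- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- Levi, R., Ron, D., and Rubinfeld, R. Testing properties of collections of distributions. *Theory of Computing*, 2013.
- Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- Parnas, M., Ron, D., and Rubinfeld, R. Tolerant property testing and distance approximation. *Journal of Computer and System Sciences*, 2006.
- Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.
- Valiant, G. and Valiant, P. The power of linear estimators. *FOCS*, 2011.
- Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
- Wu, Y. and Yang, P. Polynomial methods in statistical inference: theory and practice. *Foundations and Trends in Communications and Information Theory*, 2020.

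## A Proofs of the Upper Bounds

### A.1 Preliminaries

*Proof of Lemma 3.1.* Let $I_{lj}$ be the centred indicator of $\xi_l=j$, and expand
$$f_j-\mathbb Ef_j=\sum_{S\ne\emptyset}a_{jS}\prod_{l\in S}I_{lj}.$$
Terms with different $S$ are uncorrelated, whatever their symbols. For fixed $S$, the covariance matrix of the products is the entrywise product of the covariance matrices $\Sigma_l$ of $(I_{lj})_j$. If $\xi_l$ has law $\pi$, then
$$a^\top\Sigma_la=\sum_{j<j'}\pi_j\pi_{j'}(a_j-a_{j'})^2\le2\sum_ja_j^2\pi_j(1-\pi_j).$$
Thus $\Sigma_l\preceq2\operatorname{diag}\Sigma_l$. Apply this to one factor. By Schur's product theorem, the entrywise product is also at most twice its diagonal. Summing over $S$ completes the proof. ∎

We also use the following fact.

**(R)** *For $u>0$ and $z\in\mathbb C$, some square root of $u^2+z$ is within $\min\{|z|/u,\sqrt{|z|}\}$ of $u$.*

To see this, choose the root $s$ with $|s-u|\le|s+u|$. Then $|s+u|\ge u$ and $|s-u||s+u|=|z|$.

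### A.2 Proof of Lemma 5.1

**Derivatives of the surrogate.** The function $G(t)=\operatorname{Si}(t)/t$ is even and entire, and $G(t)\asymp1/(1+|t|)$ on the real line. We have
$$\chi=\omega^2G(\omega(u-v))\,G(\omega(u+v)).$$
This is even in each of $u$ and $v$, so it is entire in $(\lambda,\mu)$. It also shows that $\chi\asymp h$.

Integrating horizontally and then vertically gives $|\operatorname{Si}(\zeta)|\lesssim e^{|\operatorname{Im}\zeta|}$. Since $G'(\zeta)=(\sin\zeta-\operatorname{Si}\zeta)/\zeta^2$, it follows that
$$|G(t+w)-G(t)|\lesssim e^{4|w|}(1+|t|)^{-2}\qquad(t\in\mathbb R,\ w\in\mathbb C).$$
Moving $(u,v)$ by complex amounts $(w,w')$ therefore changes $\chi$ by at most $Ch\beta e^{8\omega(|w|+|w'|)}$.

Put $\tau_a(u)=\min\{\omega/u,\omega^2/a\}$. By (R), moving $\lambda$ by at most $a/\tau_a(u)$ moves $u$ by at most $a/\omega$. Cauchy's estimate with these radii gives a universal $C_1$ such that
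$$|\partial_\lambda^a\partial_\mu^b\chi|\lesssim h\beta\,(C_1\tau_a(u))^a(C_1\tau_b(v))^b\qquad\text{for }(a,b)\ne(0,0).\tag{1}$$

**Truncation.** Let $Q_b(w)=e^{-w}\sum_{a\le b}w^a/a!$. Re-expanding the derivatives at the origin around $(\lambda,\mu)$ gives
$$P=\prod_iQ_d(y_i\partial_\lambda)\prod_iQ_d(y_i'\partial_\mu)\ \chi(\lambda,\mu).\tag{2}$$
The same formula represents $\partial_{y_i}^{a}P$ for $a\le d$, with $Q_d(y_i\partial_\lambda)$ replaced by $\partial_\lambda^{a}Q_{d-a}(y_i\partial_\lambda)$. Mixed derivatives are obtained by making this replacement in several factors.

Set $t=C_1\omega/u$, and use the submultiplicative norm $\|\sum_a f_az^a\|=\sum_a|f_a|t^a$ on power series. Since $Q_b(w)=1-\frac1{b!}\int_0^we^{-s}s^b\,ds$,
$$\|Q_b(yz)-1\|\le e^{yt}\frac{(yt)^{b+1}}{(b+1)!}.\tag{3}$$

Let $V=\max\{d,\lambda_0\}$ and $\Omega^2=d^{2/(d+1)}V^{(d-1)/(d+1)}$. The hypothesis gives $\omega^2\le\alpha_0\Omega^2\le\alpha_0V$. Since $y_i\le d$ and $\sum_iy_i=\lambda$, we have $y_i/u\le d/\sqrt V$ and $\sum_iy_i^2/u^2\le d$. For small $\alpha_0$, these imply $y_it\le d/4$ and
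$$\sum_i\|Q_d(y_iz)-1\|\le e^{d}\,\frac{(C_1\omega)^{d+1}\,d\,(d/\sqrt V)^{d-1}}{(d+1)!}\le\Big(\frac{e^2C_1\omega}{\Omega}\Big)^{d+1}\lesssim\alpha_0.$$
The same holds for the $y_i'$, with $v$ in place of $u$. By (1) and (2), $|P-\chi|\lesssim\alpha_0h$. Hence $P\asymp h$ for small $\alpha_0$.

For $1\le a\le d$, (3) and the inequality $w^b/b!\le e^{ew-b}$ give $\|Q_{d-a}(y_iz)\|\le e^a$. Also $\tau_{a+a'}(u)^{a+a'}\le\tau_a(u)^a(\omega/u)^{a'}$. Consequently, every derivative of $P$ of total order $a$ in $y$ and $b$ in $y'$ satisfies (1), with $eC_1$ in place of $C_1$.

**Variance.** View $W_j$ as a multilinear polynomial $F$ in independent indicators with means $\pi_l$. Then
$$\operatorname{Var}W_j=\sum_{S\neq\emptyset}(\partial_SF(\pi))^2\prod_{l\in S}\pi_l(1-\pi_l).$$
There are $\prod_i\binom d{a_i}$ sets $S$ with $a_i$ indicators from each source $i$. By symmetry, $\partial_SF$ is the corresponding derivative of $P$ multiplied by $\prod_id^{a_i}/(d)_{a_i}$. Using $(d)_a\ge(d/e)^a$ and the multinomial theorem,
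$$\operatorname{Var}W_j\lesssim h^2\beta^2\sum_{a\ge0}\frac{(C\lambda\tau_a(u)^2)^a}{a!}\sum_{b\ge0}\frac{(C\mu\tau_b(v)^2)^b}{b!}.$$
The first sum is at most $e^{CL}$. It is also at most $\sum_a(C\lambda L^2)^a/(a!)^3\le e^{3(C\lambda L^2)^{1/3}}$. The second sum is bounded in the same way. ∎

### A.3 Upper Bounds in Theorems 5.2 and 5.3

It suffices to prove Theorem 5.3. Theorem 5.2 is the case $T=1$, in which $c=n\gtrsim\sqrt k\gtrsim L_*$.

**Parameters.** We choose constants in the order $\eta$ (small), $K$ (large), $\alpha$ (small), $C_*$ (large), and take $\gamma\le\eta$. Since $N\ge n/3$, we may assume that $N$ is at least $C_*$ times the bracketed expression in the upper bound. Set
$$L=\max\{\alpha,\ Kr/\lambda_0\},\qquad \delta_0=\sqrt{\lambda_0/L}+1/L.$$
Then $\alpha\le L\le\alpha L_*$.

The hypothesis of Lemma 5.1 holds. This is immediate if $L=\alpha$. Otherwise, either $\rho^{1-1/d}\le c$, which gives $d\lambda_0\ge C_*r/6$, or $\rho>1$ and $\lambda_0^{2d/(d+1)}\ge C_*r/4$. We also have
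$$\lambda_0/\delta_0\ge\sqrt K\rho/2,\qquad \delta_0\le(1+\sqrt{\lambda_0})/\alpha.\tag{4}$$

**Mean.** Let $\psi_j=x_j^2h_j$ and $\Psi=\sum_j\psi_j$, so that $\mathbb EZ\asymp\Psi$. Define
$$\Theta_1=N\varepsilon_2,\qquad\Theta_2=k\lambda_0^2\varepsilon_2^2/\delta_0,\qquad\Theta=\min\{\Theta_1,\Theta_2\}.$$
In the close case, $\Psi\le N\varepsilon_1\le\eta\Theta$ by (4). Concavity gives $\sum_j\delta_j\lesssim k\delta_0$, so in the far case Cauchy–Schwarz yields
$$\Psi\ge\frac{(\sum_j|x_j|)^2}{\sum_j|x_j|+\sum_j\delta_j}\gtrsim\Theta.$$
We threshold $Z$ at a small universal multiple of $\Theta$. By Chebyshev's inequality, it suffices to show
$$\operatorname{Var}Z\lesssim V_0+V_1\Psi\quad\text{with}\quad V_0\le\eta\Theta^2,\quad V_1\le\eta\Theta.\tag{5}$$

**Variance of one symbol.** Let $\sigma^2=\operatorname{Var}X_j\le3(\lambda+\mu)$, and let $E_j$ be the exponential factor in Lemma 5.1. Since $\lambda+\mu\le L\delta^2$ and $|x|\beta\le\delta$,
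$$\begin{aligned}\operatorname{Var}(X_jX_j'W_j)&=(\sigma^4+2\sigma^2x^2)\,\mathbb EW_j^2+x^4\operatorname{Var}W_j\\&\lesssim E_j\big[(\lambda+\mu)^2h^2+(1+L)h\delta^2\psi_j\big].\end{aligned}\tag{6}$$
We sum these bounds using Lemma 3.1.

**Closeness.** Here $(\lambda+\mu)^2h^2\le L(\lambda+\mu)$ and $h\delta^2\le\delta\lesssim\sqrt N/\alpha$. We can thus take $V_0=e^{CL}N/\alpha$ and $V_1=e^{CL}\sqrt N/\alpha$. By (4),
$$\frac{\Theta}{\sqrt N}\gtrsim\alpha\min\Big\{\sqrt N\varepsilon_2,\ \frac{N^{3/2}\varepsilon_2^2}{k},\ \frac{N\varepsilon_2^2}{\sqrt k}\Big\}\ge\alpha\sqrt{N/n_0}.$$
Let $z=\sqrt k\varepsilon_2^2$. Then $kr/n_0\asymp r\min\{z,z^{2/3}\}$, and
$$e^{L_*}=e+(\rho^3+\rho^4)z^2\lesssim(1+kr/n_0)^3.$$
Hence $N/n_0\gtrsim C_*e^{L_*/3}/L_*\gtrsim C_*e^{L_*/6}$. Since $L\le\alpha L_*$, (5) follows.

**Identity.** After flattening, $\mu\le\lambda_0$. Therefore $\delta^2\lesssim\delta_0^2+|x|/L$ and $h\delta^2\lesssim\delta_0$. If $|x|>\lambda_0$, then $(\lambda+\mu)^2h^2\lesssim h\psi_j\le L^2\delta_0\psi_j$. Otherwise $\lambda+\mu\le3\lambda_0$. By (6), we can take
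$$V_0=E\,k\lambda_0^2/\delta_0^2,\qquad V_1=e^{CL}\delta_0,\qquad E=\exp\big(C\min\{L,(\lambda_0L^2)^{1/3}\}\big).$$
It remains to check the conditions in (5).

1. For small $\alpha$, we have $(1+L)e^{CL}\le e^{B/2}\lesssim\sqrt k$. Since $N\varepsilon_2^2\ge C_*\sqrt k$, both $V_0/\Theta_1^2\le EL/(N\varepsilon_2^2)$ and $V_1/\Theta_1$ are $\lesssim1/(\alpha\sqrt{C_*})$.

2. We have $V_1/\Theta_2=e^{CL}/\big(k\varepsilon_2^2(\lambda_0/\delta_0)^2\big)$. By (4), the denominator is at least $\max\{Kk\kappa^2,\alpha^2C_*\}/4\gtrsim Ke^B$. The ratio is thus $\lesssim1/K$.

3. We have $V_0/\Theta_2^2=E(n_0/N)^2$. Since $r/(A+A^3/r)\ge\rho^2/(2A^3)$ and $k\rho^2/n_0=e^A-e$, we get $N/n_0\gtrsim C_*e^{A/2}$. It suffices to show $E\le e^A$. If $L=\alpha$ or $r\ge A^2$, then $L\le2\alpha A$. Otherwise $\lambda_0L^2=KrL\le2K\alpha A^3$. In both cases $E\le e^A$ for small $\alpha$. ∎

### A.4 Upper Bound in Theorem 5.4

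Flatten the reference. Put $\theta=T/k$, $\lambda_j=T\bar p(j)$, $\mu_j=T\bar q(j)\le\theta$ and $x_j=\lambda_j-\mu_j$. Let $U_j$ and $U_j'$ count $j$ among the first and second samples of the sources. For a small constant $\eta$, let $M$ be the least integer with $M\ge12\theta$ and $(2e\theta/M)^M\le\eta\varepsilon_2$. We use
$$Z=\sum_jZ_j,\qquad Z_j=(U_j-\mu_j)Y_j,\qquad Y_j=\min\{U_j',M\}-\mu_j.$$
Dropping the index $j$, we have $|Y|\le M$, $\operatorname{Var}Y\le\lambda$, and $\operatorname{Var}Z_j\le\lambda\,\mathbb EY^2+x^2\operatorname{Var}Y$. Moreover,
$$\mathbb E(U-M)_+\le\mathbb E\binom U{M+1}\le\lambda(e\lambda/M)^M.\tag{7}$$

**Light symbols ($\lambda\le2\theta$).** By (7), $|\mathbb EY-x|\le b:=2\eta\varepsilon_2\theta$. Thus $\mathbb EZ_j\ge(x^2-b^2)/2$ and $\operatorname{Var}Z_j\lesssim\theta^2+\theta(x^2+b^2)$.

**Heavy symbols ($\lambda>2\theta$).** Thin $U'$ to mean $\lambda'=\min\{\lambda,M/6\}\ge2\theta$. Then (7) gives $\mathbb EY\ge\lambda'(1/2-e/6)$, and so $\mathbb EZ_j\gtrsim\lambda\min\{\lambda,M\}$. We have $\mathbb EY^2\le\min\{M^2,\lambda+\lambda^2\}$. For $\lambda\ge2M$, Chebyshev's inequality also gives $\operatorname{Var}Y\le M^2\Pr[U'<M]\le4M^2/\lambda$. Hence $\operatorname{Var}Z_j\lesssim M\,\mathbb EZ_j$.

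**The test.** Let $\Psi=\sum_{\rm light}x_j^2+\sum_{\rm heavy}\mathbb EZ_j$ and $\Theta=T^2\varepsilon_2^2/(8k)$. Then $kb^2=32\eta^2\Theta$, and
$$\mathbb EZ\ge\Psi/2-kb^2,\qquad \operatorname{Var}Z\lesssim k\theta^2+M(\Psi+kb^2).$$
In the far case, the negative deviations are all light and have total size at least $T\varepsilon_2/2$, so $\Psi\ge\Theta$. In the close case, $\mathbb EZ\le MT\varepsilon_1$, and so $\Psi\le2MT\varepsilon_1+2kb^2$. Thresholding at $\Theta/4$ therefore succeeds if
$$k\theta^2\le\eta\Theta^2,\qquad M\le\eta\Theta,\qquad M\le\eta\theta/(8\rho).$$
The first two conditions follow from $T\ge C\sqrt k/\varepsilon_2^2$ and $M\lesssim\theta+\log(1/(\eta\varepsilon_2))$.

For the third, put $J=\log(1/\varepsilon_2)/\log(1/\rho)$ and $M'=\lfloor\eta\theta/(8\rho)\rfloor$. If $\theta\ge C\rho(1+J)$ and $\gamma$ is small, then $M'\ge\max\{12\theta,2(1+J)\}$ and $2e\theta/M'\le\sqrt\rho$. Thus $(2e\theta/M')^{M'}\le\rho\varepsilon_2\le\eta\varepsilon_2$, which gives $M\le M'$. ∎

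## B Proofs of the Lower Bounds

Identical sources are allowed, so i.i.d. lower bounds hold for every $c$. Lower bounds for identity also hold for closeness. The term $n_0$ is known, and it dominates when $k$ is bounded. We therefore assume that $k$ is large, and prove each remaining term separately.

### B.1 Priors with Few Outliers

Write $\mathsf D_x$ for the unit mass at $x$.

**Lemma B.1.** *Let $L\ge1$ be an integer and $0<\theta\le R/2$. Put $I=[-\theta,R-\theta]$ and $\delta=\sqrt{\theta R}/L+R/L^2$, and let $0<x_0\le\min\{\theta,\delta/400\}$. There are nonnegative measures $\sigma_0,\sigma_1$ on $I$, of equal mass $w$, such that*
$$\nu_0=\frac{\mathsf D_0+\sigma_0}{1+w}\qquad\text{and}\qquad\nu_1=\frac{\frac12\mathsf D_{x_0}+\frac12\mathsf D_{-x_0}+\sigma_1}{1+w}$$
*have the same first $L$ moments, and*
$$\int(\delta+|x|)\exp\Big(\frac LR\big(\sqrt{\theta+x}-\sqrt\theta\big)^2\Big)\,d(\sigma_0+\sigma_1)\lesssim\frac{x_0^2}\delta.\tag{8}$$
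*In particular, $w\lesssim(x_0/\delta)^2$.*

*Proof.* We prove a weighted inequality of Bernstein–Markov type and then dualise. Let $P$ have degree at most $L$, with $|P|$ bounded on $I$ by the integrand in (8). Choose $\phi\in[0,\pi/4]$ with $R\sin^2\phi=\theta$, and put
$$x(t)=R\sin^2(\phi+t)-\theta=R\sin t\,\sin(2\phi+t).$$
For real $t$, we have $|x(t)|\le2\delta(L|t|+L^2t^2)$, and the exponential in (8) is at most $e^{L\sin^2t}$. Hence
$$F(t)=P(x(t))\cos^{2L}(t)\Big(\frac{\sin Lt}{Lt}\Big)^2$$
is bounded by $C\delta$ on $\mathbb R$. It has exponential type at most $6L$, so $|F(t)|\le C\delta e^{6L|\operatorname{Im}t|}$ (Boas, 1954, Theorem 6.2.4). It follows that $|P(x(t))|\lesssim\delta$ on the complex disc $|t|\le1/(4L)$.

On the boundary of this disc, $|\sin(\phi+t)-\sin\phi|\ge1/(8L)$. By Rouché's theorem and (R), the values $x(t)$ cover the disc $|x|\le\delta/200$. Cauchy's estimate now gives
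$$\big|\tfrac12P(x_0)+\tfrac12P(-x_0)-P(0)\big|\lesssim x_0^2/\delta.$$
By the Hahn–Banach and Riesz theorems, this functional is represented on polynomials of degree at most $L$ by a signed measure $\sigma_0-\sigma_1$ satisfying (8). Taking $P=1$ shows that the two parts have equal mass. ∎

Suppose that a symbol has nominal mass $\lambda_0$. We will take $x_0=500\varepsilon_2\lambda_0$ and arrange, for a large constant $K$, that
$$\delta\ge K\lambda_0/\rho,\qquad\text{and hence}\qquad x_0/\delta\lesssim\kappa/K,\quad x_0^2/\delta\lesssim\varepsilon_1\lambda_0/K.\tag{9}$$
We always use $\theta=\min\{\lambda_0,R/2\}$, so the condition on $x_0$ in Lemma B.1 then holds for small $\gamma$. When $\theta=\lambda_0$, a sufficient condition for (9) is
$$\lambda_0L^2/R\le r/(2K^2).\tag{10}$$

### B.2 Lower Bound in Theorem 5.2

**Reduction.** To prove a lower bound of order $F$, put $\lambda_0=\alpha F/k$ for a small constant $\alpha$. We may assume that $k\lambda_0$ is large, since otherwise $F\lesssim n_0$.

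Under hypothesis $i\in\{0,1\}$, draw intensities independently for each symbol. With probability $1-\pi$, take $(\lambda_j,\mu_j)=(\lambda_0+x,\lambda_0)$ with $x\sim\nu_i$. Otherwise take $(R,R)$. Here $\pi\le1/8$, and $\pi=0$ for identity. We observe independent Poisson counts with these intensities. Equivalently, we receive Poisson numbers of samples from the normalised vectors $p$ and $q$.

Assume (9). The law of large numbers and Markov's inequality give the following with probability at least $0.95$.

- Both total intensities lie in $[k\lambda_0/2,\,300k\lambda_0]$, and both sample sizes exceed $k\lambda_0/4$.
- Under hypothesis 0, $\|p-q\|_1\le2\sum_j|\lambda_j-\mu_j|/\sum_j\mu_j\le\varepsilon_1$.
- Under hypothesis 1, each of $x_0$ and $-x_0$ occurs at least $k/3$ times. Pairing these symbols gives $\|p-q\|_1\ge(k/3)\cdot2x_0/(300k\lambda_0)\ge\varepsilon_2$.

If the two laws of the counts are within $0.1$ in total variation, then $k\lambda_0/4$ samples cannot suffice.

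**Comparing the counts.** Let $\Delta(y)=\int\operatorname{Poi}_{\lambda_0+x}(y)\,d(\nu_1-\nu_0)(x)$. Suppose that $\lambda_*\in\lambda_0+I$ and $R^2=\lambda_*L/100$. We use the standard identity
$$\sum_y\frac{\operatorname{Poi}_\lambda(y)\operatorname{Poi}_{\lambda'}(y)}{\operatorname{Poi}_{\lambda_*}(y)}=e^{(\lambda-\lambda_*)(\lambda'-\lambda_*)/\lambda_*}.$$
The moments $m_a=\int(\lambda_0+x-\lambda_*)^a\,d(\nu_1-\nu_0)$ vanish for $a\le L$. Since $\delta\le2R$, the others satisfy
$$|m_a|\le2wR^a+a^2x_0^2R^{a-2}\lesssim a^2(x_0/\delta)^2R^a.$$
Therefore
$$\sum_y\frac{\Delta(y)^2}{\operatorname{Poi}_{\lambda_*}(y)}=\sum_{a>L}\frac{m_a^2}{a!\,\lambda_*^a}\lesssim\frac{\kappa^4}{K^4}\sum_{a>L}a^4\Big(\frac e{100}\Big)^a\lesssim\frac{\kappa^4e^{-3L}}{K^4}.\tag{11}$$

**The term $F=kr/(A+A^3/r)$.** Take $L=\lceil A\rceil$, $\lambda_*=\lambda_0$ and $R=\sqrt{\lambda_0L}/10$. Then $\lambda_0\le8\alpha\min\{r/L,r^2/L^3\}$.

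If $\lambda_0\le R/2$, then $\lambda_0L^2/R\le30\sqrt\alpha\,r$, so (10) holds for small $\alpha$. Otherwise $\lambda_0>L/400$, which forces $\rho\ge1$. In that case $\delta\ge R/(\sqrt2L)\ge\lambda_0/(60\sqrt\alpha\rho)$, so (9) holds again.

Under hypothesis 0, the law of a count dominates $\frac12\operatorname{Poi}_{\lambda_0}$. By (11) and $k\kappa^4\le e^{2L}$, the $\chi^2$ divergence per symbol is $\lesssim1/(kK^4)$. The product laws are therefore close.

**The term $F=kr/B$.** Take $L=\lceil B\rceil$. If $r\ge4L^2$, then $A+A^3/r\le2B$, and the previous case suffices. Otherwise take $R=\lambda_*=L/100$. For small $\alpha$, we have $\lambda_0\le R/8$, and (10) holds with $K=(400\alpha)^{-1/2}$. By (11) and Cauchy–Schwarz, the total variation per symbol is $\lesssim\kappa^2e^{-L}/K^2\le1/(kK^2)$.

**The term $F=kr/L_*$ for closeness.** Take $L=\lceil L_*\rceil$, and note that $A\le2L_*$. If $r\ge4L^2$, the first case again suffices. Otherwise choose $R,\lambda_*,K$ as in the second case, and set $\pi=\lambda_0/R\le1/8$.

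Under hypothesis 0, the law of a pair of counts dominates $\pi\operatorname{Poi}_R\otimes\operatorname{Poi}_R$. The two laws differ by $(1-\pi)\Delta\otimes\operatorname{Poi}_{\lambda_0}$. By (11), the sum over symbols of the $\chi^2$ divergences is
$$\lesssim\frac{k\kappa^4e^{R-3L}}{\pi K^4}\lesssim\alpha\,\frac{k\kappa^4}{r}L^2e^{-2L}\lesssim\alpha,$$
because $k\kappa^4/r\le k\kappa^3\varepsilon_2\le e^L$. ∎

### B.3 From Symbols to Sources

Independent priors for different symbols can assign a source total mass above one. We do not require all sources to avoid this event. Instead, we replace each infeasible configuration by feasible ones without changing the law of the samples.

**Lemma B.2.** *Let $\theta=T/k$, let $m$ be an integer with $\max\{1,8\theta\}\le m\le T$, and put $b=8cm$ and $\eta=1/200$. For $z\in[0,\infty)^m$, write*
$$\xi(z)=\sum_iz_i-\theta,\qquad o(z)=\big(\max_iz_i-2\theta/m\big)_+.$$
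*Suppose that two compactly supported priors $\nu_0,\nu_1$ on $[0,\infty)^m$ agree on all polynomials of degree at most $c$ in each coordinate, and that*

1. $\mathbb E_{\nu_0}|\xi|\le\eta\varepsilon_1\theta$;
2. $\nu_1(|\xi|\ge32\varepsilon_2\theta)\ge1-\eta$;
3. *under both priors,* $\mathbb E[e^{b\,o(z)}-1]\le(b\theta/m)\min\{1/4,\ \eta\varepsilon_1e^{b/16}\}$.

*Then no tolerant uniformity tester exists with $T$ sources and $c$ samples each.*

*Proof.* Form $\lfloor T/m\rfloor$ disjoint blocks, each with $m$ sources and $s=\lfloor m/(4\theta)\rfloor$ symbols. Between $k/16$ and $k/4$ symbols belong to blocks; call them active. Within a block, source $i$ gives mass $z_{ij}$ to symbol $j$. All remaining mass, including that of leftover sources, is spread uniformly over the inactive symbols. The distance of $\bar p$ from uniform then lies in $[D,2D]$, where
$$D=\frac1T\sum_{j\text{ active}}|\xi(z_{\cdot j})|.$$

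The probability of each outcome of a block is a polynomial in the matrix $z$. It has total degree at most $cm$, and degree at most $c$ in each entry. These polynomials have equal means under $\nu_0^{\otimes s}$ and $\nu_1^{\otimes s}$.

Let $S$ be the largest row sum of $z$, and let $Y=\sum_jo(z_{\cdot j})$, so that $S\le1/2+Y$. If $S>1$, replace the unit mass at $z$ by its Lagrange extrapolation from the feasible matrices $lz/(cmS)$, $0\le l\le cm$. This preserves every polynomial of total degree at most $cm$. Since $Y>1/2$, the absolute values of the Lagrange coefficients sum to at most
$$(2eS)^{cm}\le(4eY)^{cm}\le e^{bY/2}\le2e^{-b/4}(e^{bY}-1).$$
By condition 3, $\mathbb Ee^{bY}-1\le(b/4)\eta\varepsilon_1e^{b/8}$. The signed measure introduced in either prior thus has total variation norm at most $2\eta\varepsilon_1$.

Move the negative part of each signed measure to the other prior, and normalise by the common total mass, which is at least one. We obtain two priors on feasible matrices with identical laws of the samples. Each is dominated by its original product prior plus a measure of mass at most $4\eta\varepsilon_1$. Use them independently across blocks.

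A feasible block has $\sum_j|\xi(z_{\cdot j})|\le2m$. Under prior 0, therefore, $\mathbb ED\le9\eta\varepsilon_1$, and $2D\le\varepsilon_1$ with probability at least $0.91$. Under prior 1, the expected fraction of active symbols with $|\xi|<32\varepsilon_2\theta$ is at most $5\eta$, so $D\ge\varepsilon_2$ with probability at least $0.95$. A tester would both accept and reject the same law of samples with probability above $1/2$, which is impossible. ∎

### B.4 Lower Bound in Theorem 5.3

We show, for every $c\ge1$, that no tester exists if $cT\le\alpha kr/(c+\rho)$, where $\alpha$ is a small constant.

**The case $T\le k/32$.** We use only that $\theta=T/k$ satisfies $\theta c^2\le\alpha r$. Apply Lemma B.1 with $L=c$, $R=1/16$ and nominal mass $\theta$. Condition (10) holds for small $\alpha$. Put $z=\theta+x$, and apply Lemma B.2 with $m=1$.

Its first two conditions follow from (8) and (9). For the third, note that $o(z)=0$ at $x\in\{0,\pm x_0\}$, and that $o(z)\le|x|$ everywhere. Since $(\sqrt z-\sqrt\theta)^2\ge z/2-\theta$, the exponential in (8) is at least $e^{b\,o(z)}$. Hence
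$$\mathbb E[e^{b\,o(z)}-1]\lesssim bx_0^2/\delta\lesssim b\theta\varepsilon_1/K,$$
as required.

**The case $T>k/32$.** Now the assumption forces $\rho\ge1$ and $cT\le2\alpha k\rho$. Let $T'=\lfloor k/32\rfloor$. By adding simulated uniform sources, a tester for $T$ sources yields one for $T'$ sources, with both thresholds multiplied by $T/T'$. The new parameters satisfy
$$\kappa'=\kappa,\qquad \rho'=\rho T'/T\ge c/(128\alpha),\qquad \varepsilon_2'=\kappa/\rho'\le\gamma.$$
For small $\alpha$, we have $(T'/k)c^2\le\alpha r'$. This contradicts the first case. ∎

### B.5 Lower Bound in Theorem 5.4

Appendix B.4 gives the term $k\rho$. We may thus assume $J=\log(1/\varepsilon_2)/\log(1/\rho)\ge40$. Put $m=\lfloor J/20\rfloor$, so that $\varepsilon_2\le\rho^{20m}$. Suppose that $\theta=T/k\le\alpha\rho m$. By the non-tolerant bound, we may also assume $T\ge m$.

Set $K=2048/\eta$, with $\eta$ as in Lemma B.2, and
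$$R=\frac{K\theta}{m\rho},\qquad x_0=32\varepsilon_2\theta,\qquad w_*=\frac{2x_0^2}{(mR)^2}.$$
For small $\alpha$ and $\gamma$, we have $R\le1/16$, $x_0\le\theta/(2m)$ and $x_0\le\varepsilon_2mR\le R$.

**Coordinates.** Arrange $1,\dots,m$ in the binary tree in which $i$ has parent $\lfloor i/2\rfloor$. With $e_i$ the standard basis vectors, define
$$z(t,\xi)=\frac\theta m\mathbf 1+\sum_{i=2}^mt_i\,(e_i-e_{\lfloor i/2\rfloor})+\xi e_1.$$
Let $\mathcal Q=[-a,a]^{m-1}$ with $a=\theta/(6m)$. For $t\in\mathcal Q$ and $|\xi|\le x_0$, all coordinates of $z(t,\xi)$ lie in $[0,2\theta/m]$.

The outlier $z^\circ=(\theta/m+R)\mathbf 1$ equals $z(t^\circ,mR)$, where $t_i^\circ$ is $R$ times the size of the subtree rooted at $i$. In particular, $t_i^\circ\le2mR/i$.

**Claim.** *There are a prior $\nu_1$ on $z(\mathcal Q,\pm x_0)$ and a prior $\nu_0$ on $z(\mathcal Q,0)\cup\{z^\circ\}$, with $\nu_0(z^\circ)\le w_*$, that agree on all polynomials of degree at most two in each coordinate.*

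*Proof.* Otherwise the two compact convex sets of moment vectors can be strictly separated. Some such polynomial $\psi$ then has positive mean under every admissible $\nu_1$ and negative mean under every admissible $\nu_0$. Write
$$\psi(z(t,\xi))=f_0(t)+\xi f_1(t)+\xi^2f_2(t).$$
On $\mathcal Q$, we have $f_0<0<f_0\pm x_0f_1+x_0^2f_2$. Thus $f_2>0$ there, and after rescaling,
$$\max_{\mathcal Q}f_2=1,\qquad \max_{\mathcal Q}|f_0|\le x_0^2,\qquad \max_{\mathcal Q}|f_1|\le x_0.$$

Each $f_l$ has degree at most four in each $t_i$. Extrapolating one coordinate at a time, we get $|f_0|\le Hx_0^2$ and $|f_1|\le Hx_0$ on the complex polydisc $|t_i|\le4mR/i$, where
$$H=\prod_{i=2}^m\Big(\frac{CmR}{ia}\Big)^4\le\Big(\frac{6eCK}\rho\Big)^{4m}\le\rho^{-8m}$$
for small $\gamma$.

Let $D_i$ be the sum of the $\partial_{t_l}$ over the non-root vertices $l$ on the path from $i$ to the root, with $D_1=0$. Then $\partial_{z_i}=\partial_\xi+D_i$. Evaluating $\partial_{z_i}^3\psi=0$ at $\xi=0$ gives
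$$6D_if_2=-3D_i^2f_1-D_i^3f_0.$$
Also $\partial_{t_i}=D_i-D_{\lfloor i/2\rfloor}$. On the polydisc $|t_i|\le2mR/i$, Cauchy's estimate therefore yields
$$|\partial_{t_i}f_2|\lesssim Hx_0/R^2\le Hm\varepsilon_2/R.$$
Integrating from a maximiser of $f_2$ in $\mathcal Q$ to $t^\circ$, we obtain $|f_2(t^\circ)-1|\lesssim Hm^3\varepsilon_2\le m^3\rho^{12m}$. Moreover,
$$|f_0(t^\circ)|+mR\,|f_1(t^\circ)|\le2H\varepsilon_2(mR)^2.$$
Hence $\psi(z^\circ)\ge(mR)^2/2$ for small $\gamma$. An admissible $\nu_0$ with mass $w_*$ at $z^\circ$ then gives $\psi$ mean at least $w_*(mR)^2/2-x_0^2=0$, a contradiction. ∎

**Conclusion.** We apply Lemma B.2 to these priors, with $c=2$ and $b=16m$. Condition 1 holds because
$$\mathbb E_{\nu_0}|\xi|\le w_*mR=\eta\varepsilon_1\theta.$$
Condition 2 holds by the choice of $x_0$. Finally, $o(z)$ vanishes on both supports except at $z^\circ$, where it is at most $R$. Thus
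$$\mathbb E[e^{b\,o(z)}-1]\le w_*bRe^{bR}\le(b\theta/m)\,\eta\varepsilon_1e^{b/16},$$
and $\eta\varepsilon_1e^{b/16}\le\rho^{20m}e^m\le1/4$. Condition 3 follows. No tester therefore exists with $T\le\alpha k\rho m$, which proves the lower bound in Theorem 5.4. ∎
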